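# A note on the cost of sharp labels in the partitioning shortest path algorithm

Claude

*Autonomous unpublished manuscript*

Desrochers made the Partitioning Shortest Path (PSP) algorithm scan only nodes with sharp labels in $O(|N|^3)$ time, against $O(|N|^2|A|)$ for the earlier method of updating a subtree after every pivot. We give three examples that limit what such modifications can achieve. First, at every density there are networks on which the unmodified algorithm scans each node at most twice, while every sharp PSP algorithm examines $\Omega(|N||A|)$ arcs. This holds for every selection rule, whether non-sharp nodes are corrected or postponed, and so includes Tarjan's subtree disassembly. Desrochers' algorithm takes $\Theta(|N|^3)$ time on these networks. Second, every PSP algorithm that keeps all labels sharp makes $\Omega(|N|^3)$ label changes on a network with $O(|N|)$ arcs. Third, the subtree update method has complexity $O(|N|^2\min\{|A|,|N|\log|N|\})$, which is tight for FIFO and LIFO selection with successors examined in input order. The lower bounds do not cover threshold variants.

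shortest path \* sharp labels \* lower bounds \* amortized analysis

## 1. Introduction

A label is sharp if it equals the length of the corresponding path in the current tree. A node scanned with a non-sharp label must later be scanned again, so such scans look like wasted work, and several shortest path algorithms are designed to avoid them. Desrochers [3] reduced the bound for doing so within the PSP algorithm to $O(|N|^3)$. He asked whether $O(|N||A|)$ is attainable and whether sharp algorithms can compete with non-sharp ones.

The first question has a positive answer. In this note we study the remaining price of sharpness. Section 3 shows that avoiding non-sharp scans can multiply the number of arcs examined by $\Theta(|N|)$, whichever sharp PSP algorithm is used. Section 4 shows that cubic time is optimal, even on sparse networks, for PSP algorithms that store a sharp label at every node. Section 5 determines the complexity of the method that Desrochers replaced. On dense networks it is $\Theta(|N|^3\log|N|)$ under FIFO or LIFO selection, where the previous bound was $O(|N|^4)$.

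## 2. Notations and background

Let $G=(N,A)$ be a directed network with root $r$ and arc lengths $l(u,v)$. We assume that it has no parallel arcs and no negative cycles, and that all nodes are reachable from $r$. Logarithms are to base 2.

Initially $d(r)=0$ and all other labels are infinite. An arc $(u,v)$ is *violated* if

$$d(u)+l(u,v)<d(v).$$

A *pivot* on a violated arc sets $d(v)=d(u)+l(u,v)$ and makes $u$ the parent of $v$. A *scan* of $u$ examines the arcs leaving $u$ and pivots on each one found violated. Every node counts as its own ancestor and descendant.

Let $t(v)$ be the length of the current tree path from $r$ to $v$. Following Shier and Witzgall [12], $d(v)$ is *sharp* if $d(v)=t(v)$, and an algorithm is sharp if it scans only nodes with sharp labels. A *correction* lowers a finite label $d(v)$ to a value not smaller than $t(v)$.

The PSP algorithm of Glover et al. [8] keeps two lists, NOW and NEXT. In iteration 0, NOW contains only $r$. An iteration removes and scans the nodes of NOW, in an order chosen by a *selection rule*. A node whose label decreases is appended to NEXT unless it is already in a list. When NOW is empty, all of NEXT is transferred to it and a new iteration begins. We call this algorithm, without corrections, *plain*. With or without corrections there are at most $|N|$ iterations, each scanning a node at most once [3,8]. Threshold variants, which transfer only part of NEXT, are not called PSP algorithms here.

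There are three standard ways to make the algorithm sharp.

- *Subtree update* (Glover et al. [9]). After a pivot on $(u,v)$, the labels of all descendants of $v$ are made sharp. The known bound is $O(|N|^2|A|)$.
- *Step 1a* (Desrochers [3]). Before $u$ is scanned, the tree path from $u$ to $r$ is traversed and its labels are made sharp. The bound is $O(|N|^3)$.
- *Subtree disassembly* (Tarjan [14], see [2]). After a pivot on $(u,v)$, the proper descendants of $v$ are withdrawn from the lists until their labels decrease again. The bound is $O(|N||A|)$. For the analysis we let withdrawn nodes keep their parents.

Glover and Klingman [7] refined the notion of sharpness and improved the bounds of [9], and Goldfarb and Jin [10] gave an $O(|N||A|)$ network simplex algorithm. Outside the label-correcting family, Hair et al. [11] obtain randomized time $|A|^{1+o(1)}$.

The closest lower bounds count relaxation steps. Eppstein [4] proved $\Omega(|N||A|/\log|N|)$ for non-adaptive algorithms, and $\Omega(|N||A|)$ when $|A|\ge|N|^{1+\varepsilon}$. Atalig et al. [1] proved $\Omega(|N|^3)$ on complete networks for a class of adaptive algorithms. Those bounds apply to the plain algorithm as well and never exceed $|N||A|$, so they do not measure the cost of sharpness. We know of no earlier lower bound that does.

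## 3. A network on which sharpness costs a factor $|N|$

We prove the first bound for a class containing all three methods. A *phased algorithm* performs scans and corrections, grouped into iterations $0,1,2,\dots$, subject to two conditions.

**(P1)** The root is scanned in iteration 0. Any other node is scanned only in iterations later than the one in which its label first became finite.

**(P2)** If $d(v)$ is lowered in iteration $i$ and then stays unchanged and sharp until the end of iteration $i+1$, then $v$ is scanned during that period.

Iterations after termination are regarded as empty. A PSP algorithm is phased even if it makes arbitrary corrections and postpones or withdraws arbitrary non-sharp nodes. Its choices may depend on the entire input.

**Theorem 1.** *For all integers $1\le q\le k$ there is an acyclic network with $|N|=\Theta(k)$, $|A|=\Theta(kq)$ and integer lengths in $[0,2k+1]$ on which:*

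*(a) the plain PSP algorithm scans each node at most twice, under every selection rule;*

*(b) every sharp phased algorithm examines $\Omega(|N||A|)$ arcs;*

*(c) the PSP algorithm with Step 1a takes $\Omega(|N|^3)$ time, under every selection rule.*

The network presents the algorithm with a non-sharp node $w_K$. Postponing its scan for long causes one part of the network to be scanned $k$ times. Correcting and scanning it early has the same effect on another part.

**Proof.** Put $K=6k+5$ and $M=k+1$. Take two paths

$$r=v_0,v_1,\dots,v_{2K}\qquad\text{and}\qquad w_1,\dots,w_{K+3k},$$

whose arcs have length 0. Add two *hubs* $a$ and $b$ and the following arcs, where $j=1,\dots,k$.

| Arc | Length |
|---|---|
| $(r,w_1)$ and $(r,b)$ | $M$ |
| $(v_{K-1},w_1)$, $(w_K,a)$ and $(v_{2K},b)$ | $0$ |
| $(v_{K+3j},a)$ | $2M-j$ |
| $(w_{K+3j},b)$ | $M-j$ |

Give each hub $k$ successors of its own, called its *load nodes*, and join every load node to the same $q$ sinks. These arcs have length 0.

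(a) In the plain algorithm, $v_i$ is scanned once, in iteration $i$, with label 0. Node $w_i$ is scanned in iteration $i$ with label $M$ and in iteration $K+i-1$ with label 0. None of this depends on the selection rule.

Hub $a$ receives label $M$ in iteration $K$. The values $2M-j$ subsequently offered by the nodes $v_{K+3j}$ exceed $M$, so its only other label is 0.

Hub $b$ receives label $M$ in iteration 0 and label 0 in iteration $2K$. The first scan of $w_{K+3j}$ offers it $2M-j>M$. The second scan takes place after iteration $2K$ and offers $M-j>0$.

Thus every finite label in the network is $M$ or 0. A node is scanned at most once for each value of its label.

(b) Consider a sharp phased algorithm. By (P1) and (P2), $v_i$ is first scanned in iteration $i$, with label 0. From the scan of $v_{K-1}$ onwards, every labelled $w_i$ has $t(w_i)=0$. By (P1), $w_K$ is not scanned before iteration $K$. Sharpness therefore forces $d(w_K)=0$ at each of its scans. If its first scan is in iteration $\tau$, then $w_{K+i}$ is first scanned in iteration $\tau+i$, with label 0.

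We choose a hub $h$, iterations $\sigma_j$ and values $D_j$, for $j=1,\dots,k$.

- If $w_K$ is not scanned by the end of iteration $K+3k+2$, put $h=a$, $\sigma_j=K+3j$ and $D_j=2M-j$. The arc $(w_K,a)$ is not examined by the end of iteration $\sigma_k+2$.
- Otherwise $\tau\le K+3k+2$. Put $h=b$, $\sigma_j=\tau+3j$ and $D_j=M-j$. Since $\sigma_k+2\le K+6k+4<2K$, the arc $(v_{2K},b)$ is not examined by the end of iteration $\sigma_k+2$.

In both cases every scanned predecessor of $h$ has label 0 and tree path length 0, so $d(h)$ is sharp whenever it is finite. It is lowered to $D_j$ in iteration $\sigma_j$ and keeps that value until the end of iteration $\sigma_j+2$. By (P2), $h$ is scanned with label $D_j$ by the end of iteration $\sigma_j+1$.

Let $x$ be a load node of $h$. Its only predecessor is $h$, so $d(x)\ge t(x)=d(h)$ once $x$ is labelled. Hence $d(x)$ is lowered to $D_j$, by a pivot or a correction, in iteration $\sigma_j$ or $\sigma_j+1$. It then stays unchanged and sharp until the end of iteration $\sigma_j+2$. By (P2), $x$ is scanned with label $D_j$.

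The $k$ load nodes and $k$ distinct values give $k^2$ scans, which examine $k^2q=\Omega(|N||A|)$ arcs.

(c) At each of these $k^2$ scans, the tree path to $x$ has more than $K$ arcs. Step 1a traverses all of them. ∎

A sharp PSP algorithm using any of the three methods examines $O(|N||A|)$ arcs, so the factor $|N|$ is the largest possible for them. For $q=1$, adding Step 1a turns a linear running time into a cubic one. The same is true of the negative cycle tests of [3], which also walk to the root at every scan.

## 4. A cubic bound for keeping all labels sharp

Borrowing a term from [7], we call a PSP algorithm with corrections *globally sharp* if all finite labels are sharp at the end of every scan. Corrections may be made after each pivot or all together at the end of the scan, and they count as part of that scan. Every node of NOW is scanned, and corrected nodes enter the lists as usual.

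Traversing the subtree of $u$ once, at the end of the scan of $u$, gives such an algorithm with complexity $O(|N|^3)$. To show that this is optimal, we first build a device that repeats a chosen situation $k$ times.

Let $H$ be an acyclic network with node set $V$ and integer lengths. Let $B\subseteq V$, and let $\beta(v)$ be an integer for each $v\in B$. Choose an integer $\lambda$ larger than the absolute values of all these numbers, and put $\Delta=2\lambda|V|$. Let $\nu:V\to\{1,\dots,|V|\}$ be a topological numbering. The network $R_k(H)$ consists of $H$ together with:

- a path $r=c_0,c_1,\dots,c_{6k-1}$ with arcs of length 0;
- a node $a$, with an arc $(a,v)$ of length $-\lambda\nu(v)$ for each $v\in V$;
- a node $b$, with an arc $(b,v)$ of length $\beta(v)$ for each $v\in B$;
- arcs $(c_{6j},a)$ of length $-2j\Delta$ and $(c_{6j+2},b)$ of length $-(2j+1)\Delta$, for $0\le j<k$.

**Lemma 1.** *Run any globally sharp PSP algorithm on $R_k(H)$, and let $0\le j<k$. At the start of iteration $6j+4$:*

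*(i) the nodes of $V$ in NOW are exactly those of $B$, inserted in the order in which $b$ examined its successors;*

*(ii) every node of $B$ is a child of $b$;*

*(iii) every other node of $V$ is a child of $a$, and its label exceeds $d(b)$ plus the length of any path from $b$ to it.*

*Neither $a$ nor $b$ is scanned or changes its label in iterations $6j+4$ and $6j+5$.*

**Proof.** Node $c_i$ is scanned in iteration $i$. Thus $a$ is lowered in the iterations $6j$ and scanned in the iterations $6j+1$, while $b$ is lowered in the iterations $6j+2$ and scanned in the iterations $6j+3$. This proves the last assertion.

We use two facts about the lengths. First, $(a,v)$ is the unique shortest path from $a$ to $v$, because each arc of $H$ has length greater than $-\lambda$ and increases $\nu$. Second, the length of any path from $b$ to $v$ differs from $l(a,v)$ by less than $\Delta$.

When $a$ is scanned in iteration $6j+1$, we have $d(b)\ge d(a)+\Delta$. Suppose that $v$ is not a child of $a$ when $(a,v)$ is examined. Then $d(v)$ is infinite, or is at least the length of a tree path that $v$ had during this scan. Such a path passes through $b$, or passes through $a$ without using $(a,v)$. By the two facts, $(a,v)$ is violated.

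After this scan every node of $V$ is therefore a child of $a$, and no arc of $H$ is violated. Scans of nodes of $V$ now change nothing, and all these nodes leave the lists by the end of iteration $6j+2$.

When $b$ is scanned in iteration $6j+3$, we have $d(b)=d(a)-\Delta$. By the second fact all its arcs are violated, and (iii) holds. The heads of these arcs are leaves, so no correction occurs. This gives (i) and (ii). ∎

The network $R_k(H)$ is acyclic, so its lengths can be made non-negative. Take a topological numbering $\mu$ with $\mu(r)=0$, let $C$ be the largest absolute length, and add $C(\mu(v)-\mu(u))$ to each $l(u,v)$. This shifts $d(v)$ and $t(v)$ by $C\mu(v)$ and leaves the possible executions unchanged.

**Theorem 2.** *For every $k\ge2$ there is an acyclic network with $\Theta(k)$ nodes and arcs, and non-negative integer lengths polynomial in $k$, on which every globally sharp PSP algorithm makes at least $k^2(k-1)/2$ label changes. This holds for every selection rule and every order of examining successors.*

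**Proof.** Let $H$ have nodes $x_1,\dots,x_k$ and $y_1,\dots,y_{k-1}$, and for $i<k$ the arcs

$$l(x_i,x_{i+1})=1,\qquad l(x_i,y_i)=l(y_i,x_{i+1})=0.$$

Take $B=\{x_1,\dots,x_k\}$ and $\beta(x_i)=2i$. Apply Lemma 1 for a fixed $j$.

Iteration $6j+4$ scans every $x_i$ and no $y_i$. When $x_i$ is scanned, with $i<k$, its label is at most $d(b)+2i$. Node $x_{i+1}$ is still a child of $b$, with label $d(b)+2i+2$, and $y_i$ is still a child of $a$. Both arcs leaving $x_i$ are therefore violated. Whatever the order of the scans, the iteration ends with $x_1,\dots,x_k$ forming a tree path, and with each $y_i$ a child of $x_i$ and a member of NEXT.

Iteration $6j+5$ scans every $y_i$. Throughout this iteration the parent of $x_{i+1}$ is $x_i$ or $y_i$, so $x_{i+1},\dots,x_k$ are descendants of $x_{i+1}$. Just before the scan of $y_i$, sharpness gives $d(x_{i+1})=d(y_i)+1$. The scan pivots on $(y_i,x_{i+1})$, and the labels of $x_{i+1},\dots,x_k$ must all be lowered before the next scan.

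This makes $\sum_{i<k}(k-i)=k(k-1)/2$ changes for each of the $k$ values of $j$. ∎

So no globally sharp PSP algorithm with explicitly stored labels runs in $O(|N||A|)$ time.

The restriction to PSP algorithms cannot be dropped, as the following procedure in the spirit of [10,14] shows. Call a labelled node *clean* if no violated arc enters any of its ancestors. In each round, choose for every node the best violated arc entering it from a clean node, if there is one. Pivot on these arcs with subtree update, treating descendants before ancestors. Clean nodes do not move and any other node moves at most once, so a round takes $O(|A|)$ time. A node whose label is its distance is clean, so $|N|-1$ rounds suffice.

## 5. The complexity of subtree update

With the usual threaded tree, subtree update takes time proportional to the number of arcs examined plus the number of label changes. The bound $O(|N|^2|A|)$ charges $|N|$ changes to every arc examined. However, one scan can change a label many times only by breaking up a long tree path, and such paths cannot be rebuilt quickly.

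**Theorem 3.** *The PSP algorithm with subtree update runs in time*

$$O\big(|N|^2\min\{|A|,\ |N|\log|N|\}\big)$$

*under every selection rule. For FIFO selection and for LIFO selection, with successors examined in input order, this bound is attained at every density by acyclic networks with non-negative, polynomially bounded integer lengths.*

The upper bound rests on a lemma about rooted forests. A *graft* chooses a node $u$ and a set $X$ containing no ancestor of $u$, and makes $u$ the parent of every node of $X$. Its *height* is the largest number of nodes of $X$ on one root path before the graft.

Path compression is a special case, for which logarithmic amortized bounds are classical [15]. Here $u$ may be at any depth and $X$ need not lie on one path. The proof combines the heavy and light arcs of Sleator and Tarjan [13] with a logarithmic potential, as used for path reversal in [6].

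**Lemma 2.** *Starting from $n$ isolated nodes, the heights of any $S$ grafts sum to at most $S(1+3\log n)$.*

**Proof.** Let $s(v)$ be the number of descendants of $v$. Define

$$\varphi(v)=\min\Big(\{s(v)\}\cup\{2(s(v)-s(c)) : c\text{ a child of }v\}\Big),\qquad \Phi=\sum_v\log\varphi(v).$$

Then $1\le\varphi(v)\le n$, and initially $\Phi=0$. A child $c$ of $v$ is *heavy* if $s(c)\ge s(v)/2$, and *light* otherwise. We have

$$\varphi(v)=2(s(v)-s(c))\ \text{ if $c$ is heavy},\qquad \varphi(v)\ge2s(c)\ \text{ if $c$ is light}.\tag{1}$$

The first relation holds because a heavy child is a largest child. For the second, note that $s(v)>2s(c)$ and that $s(v)-s(e)>s(c)$ for every child $e$ of $v$, including $e=c$.

Consider a graft of height $\eta$, and mark the values after it by primes. The ancestors of $u$ do not change.

Suppose that $v$ is not an ancestor of $u$. Its subtree can only lose branches, so $s'(v)\le s(v)$. A child $c\notin X$ remains a child, and $s'(v)-s'(c)\le s(v)-s(c)$. For a child $c\in X$ we have $s'(v)\le s(v)-s(c)$. Hence $\varphi'(v)\le\varphi(v)$. By (1), $\varphi'(v)\le\varphi(v)/2$ if $v$ has a heavy child in $X$.

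Suppose that $v$ is a proper ancestor of $u$, and let $c$ be its child on the path to $u$. The part of the subtree of $v$ outside the subtree of $c$ gains no node, so $\varphi'(v)\le2(s(v)-s(c))$. In both cases of (1),

$$\varphi'(v)/\varphi(v)\le s(v)/s(c).$$

Along the path to $u$ these ratios telescope to at most $n$. Also $\varphi'(u)/\varphi(u)\le n$. The ancestors of $u$ therefore raise $\Phi$ by at most $2\log n$.

If $\eta\ge1$, take $\eta$ nodes of $X$ on one root path and discard the highest. The others have distinct parents. None of these parents is an ancestor of $u$, since each descends from a node of $X$. A root path contains at most $\log n$ light children, so at least $\eta-1-\log n$ of the parents lose a heavy child. Thus

$$\Phi'-\Phi\le2\log n-(\eta-1-\log n),$$

which also holds for $\eta=0$. Summing over the grafts and using $\Phi\ge0$ proves the lemma. ∎

**Proof of Theorem 3.** *Upper bound.* Regard unlabelled nodes as isolated. Let $X$ be the set of heads of the pivots in a scan of $u$. Labels are sharp and there is no negative cycle, so $X$ contains no ancestor of $u$. The scan is thus a graft, of some height $\eta$.

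During the scan, each ancestor of a node $x$ is an ancestor of $u$ or was an ancestor of $x$ at the start. So $d(x)$ changes at most $\eta$ times, and the scan makes at most $\eta|N|$ changes.

There are at most $|N|^2$ scans, and by Lemma 2 their heights sum to $O(|N|^2\log|N|)$. A height is also at most the out-degree of the node scanned, so the heights sum to at most $|N||A|$. The bound follows, as it also covers the $O(|N||A|)$ arc examinations.

*Lower bound.* We adapt the self-reproducing binomial trees that Fischer [5] used against path compression. Let $k\ge2$, $1\le q\le k$ and $\kappa=\min\{q,\lfloor\log k\rfloor\}$. The network $H$ has nodes $x_1,\dots,x_{2k}$, $y_{k+1},\dots,y_{2k}$ and $z_0,\dots,z_k$. Its arcs are:

- $(x_i,x_{i-2^e})$ for $0\le e\le\kappa$ and $2^e<i$, listed by increasing $e$;
- $(x_{i-2^\kappa},y_i)$ and $(y_i,z_0)$ for $k<i\le2k$;
- $(z_0,z_i)$ for $1\le i\le k$.

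It is acyclic and has $O(k\kappa)$ arcs. Consider the order

$$z_0,\dots,z_k,\quad x_1,\dots,x_k,\quad y_{k+1},x_{k+1},\ y_{k+2},x_{k+2},\ \dots,\ y_{2k},x_{2k}.\tag{2}$$

We define the lengths by a trial run. Start with all nodes as children of an outside node, with label 0, and scan them in the order (2). When $(u,v)$ is examined, set $l(u,v)=d(v)-d(u)-1$, pivot, and update the subtree. Each arc is examined once, so the lengths are well defined. Each pivot lowers labels by 1, so the lengths are $O(k\kappa)$ in absolute value.

Since every examined arc is pivoted on, the parent of a node is its most recently scanned predecessor, once it has one. Consider the moment just before the scan of $x_i$, where $i>k$. For $1\le e\le\kappa$, the scanned predecessors of $x_{i-2^e}$ are the nodes $x_{i-2^e+2^f}$ with $0\le f<e$. The latest of them is $x_{i-2^{e-1}}$. Hence the tree contains the path

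$$x_{i-1},\ x_{i-2},\ x_{i-4},\ \dots,\ x_{i-2^\kappa},\ y_i,\ z_0,$$

and $z_1,\dots,z_k$ are children of $z_0$. The scan of $x_i$ pivots into the first $\kappa+1$ nodes of this path from the top down. Each of these pivots changes the labels of $z_1,\dots,z_k$. The trial run thus makes at least $(\kappa+1)k^2$ label changes.

Now form $R_k(H)$ with $B=V$ and $\beta=0$. List the successors of $b$ in the order (2) for FIFO, and in the reverse order for LIFO. By Lemma 1, each iteration $6j+4$ reproduces the trial run, with all labels shifted by $d(b)$. This gives at least $(\kappa+1)k^3$ changes.

Finally, join $r$ to $k$ new nodes and each of them to the same $q$ new sinks, by arcs of length 0. This does not affect the rest of the execution. Make the lengths non-negative as in Section 4. Then $|N|=\Theta(k)$, $|A|=\Theta(kq)$, and

$$(\kappa+1)k^3=\Omega\big(|N|^2\min\{|A|,|N|\log|N|\}\big).\qquad∎$$

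Lemma 2 does not depend on the lists. Any algorithm that makes $S$ scans with subtree update, from the usual initial labels, spends $O(S|N|\log|N|)$ time on the updates. This includes threshold variants. The same count bounds the subtree traversal test for negative cycles [2], which searches the subtree of $v$ for $u$ before each pivot on $(u,v)$.

## 6. Conclusion

The $O(|N|^3)$ bound of [3] is attained at every density and under every selection rule, on networks that the plain algorithm solves in linear time. Its worst-case advantage over subtree update with FIFO or LIFO selection is a factor $\Theta(\min\{|A|/|N|,\log|N|\})$. No selection rule brings a globally sharp PSP algorithm with explicit labels below cubic time on sparse networks. Even when corrections are free, a sharp phased algorithm can be forced to examine $\Omega(|N|)$ times as many arcs as the plain one.

These are worst-case results and say nothing about typical networks. We leave two questions. Do Theorems 1 and 2 hold for networks of bounded degree? And does the logarithmic factor in Theorem 3 survive when nodes are selected from NOW at random?
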